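# Spectral Learning of Hidden Markov Models with Too Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral algorithm of Hsu, Kakade and Zhang learns a Hidden Markov Model (HMM) from $N$ observation triples, given the number of hidden states. We determine what happens when that number is overestimated by $r$. The operators attached to the extra states do not vanish as $N$ grows. They converge to explicit random matrices, whose growth rates decide whether the learned model is usable. It is either accurate on sequences of length of order $\sqrt N$ or diverges at length of order $\log N$, and both outcomes have positive limiting probability. For large alphabets of equally frequent symbols there is a sharp threshold that does not depend on the HMM: the algorithm tolerates four extra states and fails with five. Under Zipf's law with exponent between 1 and 2, it fails with one. Prediction of the next observation has a second threshold, set by the entropy rate.

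## 1 Introduction

Spectral methods replace likelihood maximization in latent variable models by linear algebra on low-order moments. The basic example is the algorithm LearnHMM of Hsu, Kakade and Zhang (2012), which comes with two guarantees. Its distribution over sequences of length $t$ has $L_1$ error of order $t/\sqrt N$. Its prediction of the next observation stays accurate for all time.

Both guarantees assume that the algorithm is given the true number $m$ of hidden states. Its authors suggest that this matters little in practice, and it is tempting to guess high, since a larger model can still represent the truth. We ask how many extra states the algorithm can tolerate.

The existing analysis cannot answer this. With extra states, the algorithm inverts singular values that consist of sampling noise. It therefore divides noise by noise, and the quotient does not shrink with more data. We identify the limit of this quotient, a tuple of random matrices that we call the *spurious operators*. They affect the probability of a fixed sequence only at order $N^{-1/2}$. Along a long sequence they are multiplied together, and they may overtake the true model.

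We give an exact criterion for each of the two guarantees to survive. For example, suppose the data are tosses of a fair coin and the algorithm is asked for two states. As $N\to\infty$, the first guarantee fails with probability $2/3$ and the second with probability $2-\sqrt2$.

We then consider a large number $n$ of observation symbols, the setting for which the algorithm was designed. Suppose the symbols are equally frequent. In units of $N^{-1/2}$, the leading singular values of the noise in the pair table are about $2/\sqrt n$. Each of the $n$ slices of the triple table contributes an $r\times r$ Gaussian matrix with entries of size $n^{-3/2}$. One time step thus multiplies the spurious mass by roughly
$$n\cdot \sqrt r\,n^{-3/2}\cdot\frac{\sqrt n}{2}=\frac{\sqrt r}{2}.$$
We prove that the exact factor is half the expected length of a standard Gaussian vector in $\mathbb R^r$. It is $0.94$ for $r=4$ and $1.06$ for $r=5$. The resulting threshold is already present at sample sizes polynomial in $n$. For the power laws typical of word frequencies, the factor tends to infinity even when $r=1$.

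### 1.1 Related Work

LearnHMM estimates an observable operator model (Jaeger, 2000). Its analysis was extended to low-rank transition matrices by Siddiqi, Boots and Gordon (2010). Ma and Rodu (2023) proved a central limit theorem for the estimated probability of a fixed sequence. In these analyses, the rank used by the algorithm equals that of the true pair table.

The closest theoretical work is that of Kulesza, Rao and Singh (2014). They show that too *small* a rank can cause arbitrarily large errors, even with exact moments. Too large a rank is harmless with exact moments, so the effect studied here is statistical. Zhao and Poupart (2014) report experiments in which an inaccurate rank increases both the error and the frequency of negative probabilities. We know of no earlier limit law or threshold for the overspecified algorithm.

Overfitted rational models are known to acquire modes made of noise. In Padé approximation these are called Froissart doublets (see Gilewicz and Pindor, 1997). The spurious operators are a non-commutative analogue.

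Our proofs borrow from two areas. Lemma 8 adapts to HMM inputs a principle of Furstenberg and Kifer (1983) for products of independent matrices. The Lyapunov exponent of Gaussian matrices, which appears in Theorem 5, was computed by Cohen and Newman (1984). To control the singular vectors of the noise, we use the matrix concentration theory of Bandeira, Boedihardjo and van Handel (2023). Appendix B states the external results we need.

## 2 Preliminaries

### 2.1 Hidden Markov Models

The HMM has hidden states $h_t\in[m]$ and observations $x_t\in[n]$. Its parameters are the initial distribution $\pi$ and the column-stochastic transition and observation matrices $T\in\mathbb R^{m\times m}$ and $O\in\mathbb R^{n\times m}$. With $A_x=T\operatorname{diag}(O_{x,1},\dots,O_{x,m})$, we have $\Pr[x_{1:t}]=\mathbf 1^\top A_{x_t}\cdots A_{x_1}\pi$.

Let $P_1$ be the distribution of $x_1$. Let $[P_{2,1}]_{ij}=\Pr[x_2=i,x_1=j]$ and $[P_{3,x,1}]_{ij}=\Pr[x_3=i,x_2=x,x_1=j]$. Then
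$$P_{2,1}=OT\operatorname{diag}(\pi)O^\top,\qquad P_{3,x,1}=OA_xT\operatorname{diag}(\pi)O^\top. \tag{1}$$

### 2.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_j$ for the $j$th largest singular value, and $M^+$ for the pseudo-inverse. The orthogonal projection onto $\operatorname{range}(O)^\perp$ is $\Pi$. Throughout, $\varepsilon=N^{-1/2}$.

For a tuple $X=(X_1,\dots,X_n)$ of square matrices and a word $w=x_{1:t}$, put $X_w=X_{x_t}\cdots X_{x_1}$. We use two growth rates:
$$\rho(X)=\lim_{t\to\infty}\Big(\sum_{|w|=t}\|X_w\|\Big)^{1/t},\qquad \lambda(X)=\lim_{t\to\infty}\frac1t\,\mathbb E\ln\|X_{x_{1:t}}\|.$$
The expectation is over a sequence from the stationary HMM, with $X$ held fixed. Both limits exist by submultiplicativity, which also gives $\sum_{|w|=t}\|X_w\|\ge\rho(X)^t$.

A tuple is *irreducible* if its matrices have no common invariant subspace other than zero and the whole space. The entropy rate of the observations is $H$.

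### 2.3 Assumptions

We assume the rank and stochasticity conditions of Hsu et al. throughout. Both of their guarantees therefore hold when the number of states is correct.

**Condition 1.** $O$ and $T$ have rank $m$, and all entries of $\pi$, $T$ and $O$ are positive.

We use three consequences.

- The row and column spaces of $P_{2,1}$ both equal $\operatorname{range}(O)$.
- The tuple $A$ is irreducible. Its span contains every $Te_ie_i^\top$, so a non-zero invariant subspace contains one column of $T$, and then all of them.
- For every distribution $\mu$, the entries of $A_x\mu$ are bounded away from zero. Hence the law of the observations from any initial distribution, or conditioned on any history, is within constant factors of the stationary law. We call this *comparability*. It implies $\lambda(A)=-H$.

### 2.4 Learning Model

Fix $k=m+r$ with $1\le r\le n-m$. LearnHMM$(k,N)$ forms empirical tables $\hat P_1,\hat P_{2,1},\hat P_{3,x,1}$ from the same $N$ independent triples $(x_1,x_2,x_3)$. If $\hat U\hat\Sigma\hat V^\top$ is the rank-$k$ truncated SVD of $\hat P_{2,1}$, it returns
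$$\hat b_1=\hat U^\top\hat P_1,\qquad \hat b_\infty^\top=\hat P_1^\top\hat V\hat\Sigma^{+},\qquad \hat B_x=\hat U^\top\hat P_{3,x,1}\hat V\hat\Sigma^{+}.$$
Its estimates are $\widehat\Pr[w]=\hat b_\infty^\top\hat B_w\hat b_1$ and $\widehat\Pr[x\mid w]=\widehat\Pr[wx]/\sum_{x'}\widehat\Pr[wx']$. We measure their errors by
$$\mathrm{joint}_t=\sum_{|w|=t}\big|\widehat\Pr[w]-\Pr[w]\big|,$$
$$\mathrm{cond}_t=\mathbb E_{x_{1:t}}\min\Big\{1,\ \sum_x\big|\widehat\Pr[x\mid x_{1:t}]-\Pr[x\mid x_{1:t}]\big|\Big\}.$$
An undefined prediction counts as error 1. Both errors are functions of the training sample.

## 3 Spurious Operators

### 3.1 Definition

Let $G,G_1,\dots,G_n$ be $n\times n$ matrices whose entries are all independent centered Gaussians. The variances in $G$ are the entries of $P_{2,1}$, and those in $G_x$ are the entries of $P_{3,x,1}$. Let $U\Sigma V^\top$ be the rank-$r$ truncated SVD of $\Pi G\Pi$. The *spurious operators* are a tuple $S$ of $r\times r$ matrices distributed as
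$$S_x=U^\top G_xV\Sigma^{-1},\qquad x\in[n]. \tag{2}$$
This is the algorithm's own formula applied to pure noise. Given $G$, the $S_x$ are independent non-degenerate Gaussian matrices.

### 3.2 Basic Properties

Split $\hat U=[\hat U_0,\hat U_1]$ into its first $m$ and last $r$ columns, and split $\hat V$ and $\hat\Sigma$ in the same way. With $J=\operatorname{diag}(\hat U_0^\top O,\,I_r)$, define
$$\hat X_x=J^{-1}\hat B_xJ,\qquad \hat a=J^{-1}\hat b_1,\qquad \hat f=J^\top\hat b_\infty .$$
Then $\widehat\Pr[w]=\hat f^\top\hat X_w\hat a$.

**Lemma 1 (Block Form).** *The empirical tables for all $N$, together with $S$, can be defined on one probability space so that, almost surely as $N\to\infty$,*
$$\hat X_x=\begin{pmatrix}A_x+\mathcal O(\varepsilon)&C_x+o(1)\\ \varepsilon(D_x+o(1))&S_x+o(1)\end{pmatrix},\quad \hat a=\begin{pmatrix}\pi+\mathcal O(\varepsilon)\\ \varepsilon(d+o(1))\end{pmatrix},\quad \hat f=\begin{pmatrix}\mathbf 1+\mathcal O(\varepsilon)\\ U^\top\mathbf 1+o(1)\end{pmatrix}$$
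*for some random $C_x,D_x,d$ and a suitable choice of signs in the SVD.*

Put $\Theta=\operatorname{diag}(I_m,\varepsilon I_r)$. The learned model has two different limits, depending on the basis:
$$\hat X_x\to X^{\rm up}_x=\begin{pmatrix}A_x&C_x\\0&S_x\end{pmatrix},\qquad \Theta^{-1}\hat X_x\Theta\to X^{\rm low}_x=\begin{pmatrix}A_x&0\\D_x&S_x\end{pmatrix}.$$
The next lemma shows that the spurious states are both excited and visible in the output. Let $\hat\Phi\in\mathbb R^{n\times k}$ have rows $\hat f^\top\hat X_x$, and let $\hat\Psi\in\mathbb R^{k\times n}$ have columns $\hat X_x\hat a$.

**Lemma 2 (Non-degeneracy).** *Almost surely:*

1. *The matrices $S_x$ are invertible, and $S$ is irreducible.*
2. *$\hat\Phi$ and $\Theta^{-1}\hat\Psi$ converge to matrices of rank $k$.*
3. *Every non-zero invariant subspace of $X^{\rm up}$ contains $\mathbb R^m\oplus0$. Every non-zero invariant subspace of $X^{\rm low}$ contains $0\oplus\mathbb R^r$.*

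### 3.3 Proofs

*Proof of Lemma 1.* We begin with the noise. Write $\hat P_{3,x,1}=P_{3,x,1}+\varepsilon Z^N_x$ and $\hat P_{2,1}=P_{2,1}+\varepsilon Z^N$. Row $x$ of $Z^N$ is $\mathbf 1^\top Z_x^N$.

By the multinomial central limit theorem and Skorokhod's representation, we may assume $Z_x^N\to Y_x-gP_{3,x,1}$ almost surely. Here the $Y_x$ have independent centered Gaussian entries with variances given by $P_{3,x,1}$, and $g$ is the sum of all these entries. Let $G$ have rows $\mathbf 1^\top Y_x$. It has the law specified in Section 3.1, and $Z^N\to Z:=G-gP_{2,1}$.

Let $q_{xj}$ be the distribution of $x_3$ given $x_2=x$ and $x_1=j$. It is positive and lies in $\operatorname{range}(O)$. Define $W_x$ by $W_xe_j=Y_xe_j-G_{xj}q_{xj}$. These columns are independent of each other and of $G$, and
$$\operatorname{Cov}(W_xe_j)=[P_{2,1}]_{xj}\big(\operatorname{diag}(q_{xj})-q_{xj}q_{xj}^\top\big). \tag{3}$$
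The kernel of this covariance consists of the constant vectors.

Put $\bar A_x=OA_xO^+$, so that $P_{3,x,1}=\bar A_xP_{2,1}$. Then
$$E_x^N:=Z_x^N-\bar A_xZ^N\ \to\ E_x:=Y_x-\bar A_xG.$$
The difference $E_x-W_x$ is a function of $G$ with columns in $\operatorname{range}(O)$. We set
$$S_x=U^\top E_xV\Sigma^{-1}=U^\top W_xV\Sigma^{-1}.$$
Since $U^\top q_{xj}=0$, equation (3) shows that $S$ has the law (2).

Next consider the SVD. By Fact B.1, the projections $I-\hat U_0\hat U_0^\top$ and $I-\hat V_0\hat V_0^\top$ are both $\Pi+\mathcal O(\varepsilon)$. Applying them on the two sides of $P_{2,1}$ gives $\mathcal O(\varepsilon^2)$. Therefore
$$\varepsilon^{-1}(I-\hat U_0\hat U_0^\top)\hat P_{2,1}(I-\hat V_0\hat V_0^\top)\to\Pi G\Pi.$$
The limit almost surely has $n-m$ distinct positive singular values. With suitable signs, $\hat U_1\to U$, $\hat V_1\to V$ and $\hat\Sigma_1/\varepsilon\to\Sigma$. Using $O=P_{2,1}P_{2,1}^+O$ and $V^\top P_{2,1}^+=0$, we also get
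$$\varepsilon^{-1}\hat U_1^\top O=\big(\varepsilon^{-1}\hat\Sigma_1\hat V_1^\top-\hat U_1^\top Z^N\big)P_{2,1}^+O\ \to\ F:=-U^\top ZP_{2,1}^+O.$$

Finally, let $L=J^{-1}\hat U^\top$ and $R=[R_0,R_1]=\hat V\hat\Sigma^{-1}J$. We have $\hat P_{2,1}R=\hat UJ$ and $\hat P_1^\top=\mathbf 1^\top\hat P_{2,1}$. These give the exact identities
$$\begin{aligned}
\hat P_{3,x,1}R&=\bar A_x\hat UJ+\varepsilon E_x^NR,& \hat X_x&=(LO)A_x(O^+\hat UJ)+\varepsilon LE_x^NR,\\
\hat a&=LO\pi+\varepsilon L(Z^N)^\top\mathbf 1,& \hat f^\top&=\mathbf 1^\top\hat UJ .
\end{aligned}\tag{4}$$
Here $\hat UJ=[O+\mathcal O(\varepsilon),\hat U_1]$ and $O^+\hat UJ=[I,0]+\mathcal O(\varepsilon)$. The other factors satisfy
$$LO=\begin{pmatrix}I\\ \hat U_1^\top O\end{pmatrix},\qquad L\to\begin{pmatrix}O^+\\U^\top\end{pmatrix},\qquad R_0\to P_{2,1}^+O,\qquad \varepsilon R_1\to V\Sigma^{-1}.$$
Substitution proves the lemma, with
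$$C_x=O^+E_xV\Sigma^{-1},\qquad D_x=FA_x+U^\top W_xP_{2,1}^+O,\qquad d=F\pi+U^\top Z^\top\mathbf 1.\qquad\square$$

*Proof of Lemma 2.* Condition on $G$. By (3), $U^\top W_x$ is a non-degenerate Gaussian matrix. Also $[P_{2,1}^+O,\,V\Sigma^{-1}]$ has full column rank. So $(D,S)$ has a joint density. Since $n\ge2$, the first claim follows.

The limit of $\Theta^{-1}\hat\Psi$ has columns $(A_x\pi,\ D_x\pi+S_xd)$. Its first $m$ rows form $T\operatorname{diag}(\pi)O^\top$, which has rank $m$. Its remaining entries have a joint density. Since $n\ge k$, its rank is $k$.

Because $A$ and $S$ are irreducible, the third claim can fail only if the stated subspace has an invariant complement. For $X^{\rm low}$, this means $D_x=MA_x-S_xM$ for some $M$ and all $x$. Given $S$, that confines $D$ to a subspace of dimension at most $mr<nmr$, an event of probability zero.

It remains to treat $X^{\rm up}$ and $\Phi=\lim\hat\Phi$. Let $f=\lim\hat f$, and let $\xi$ be the projection of $\mathbf 1$ onto $\operatorname{range}[O,U]$. Row $x$ of $\Phi$ is $(e_x^\top O,\ \xi^\top E_xV\Sigma^{-1})$.

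Suppose $\xi\ne\mathbf 1$. Then $\operatorname{range}[O,U]$ contains no non-zero constant vector, so $(C,S)$ has a joint density by (3). The rank argument and the dimension count above now apply to $\Phi$ and $X^{\rm up}$.

Suppose instead $\xi=\mathbf 1$. Since $\mathbf 1^\top E_x=e_x^\top\Pi G$ and $\Pi GV=U\Sigma$, we have $\Phi=[O,U]$, which has rank $k$. Summing its rows gives $f^\top\sum_xX_x^{\rm up}=f^\top$. On an invariant complement, $\sum_xX_x^{\rm up}$ would be similar to $\sum_xS_x$, which almost surely does not have eigenvalue 1. So $f^\top$ would vanish on the complement. By invariance, $\Phi$ would vanish there too, contradicting its rank. $\square$

## 4 Spectral Learning with Too Many States

Theorems 3 and 4 concern a fixed HMM. They hold almost surely on the probability space of Lemma 1. Their constants may depend on the outcome, but not on $N$ or $t$.

### 4.1 Joint Probability Accuracy

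**Theorem 3.** *Let $\rho=\rho(S)$.*

1. *If $\rho<1$, there is a constant $C$ such that, for all large $N$ and all $1\le t\le\sqrt N$,*
$$\mathrm{joint}_t\le Ct/\sqrt N.$$
2. *If $\rho>1$, then for each $0<\zeta<\rho-1$ there are $c,C>0$ such that, for all large $N$ and all $t$,*
$$\frac{c(\rho-\zeta)^t}{\sqrt N}-1\ \le\ \mathrm{joint}_t\ \le\ \frac{C(\rho+\zeta)^t}{\sqrt N}.$$

In the first case, the rate for the correctly specified algorithm survives. In the second, the error passes from negligible to unbounded at length $(1+o(1))\ln N/(2\ln\rho)$. At any fixed length the error is $\mathcal O(N^{-1/2})$ in both cases, so accuracy on short validation sequences does not rule out the failure.

### 4.2 Conditional Probability Accuracy

For prediction, what matters is growth along a typical sequence. The true probability of such a sequence decays like $e^{-Ht}$.

**Theorem 4.**

1. *If $\lambda(S)<-H$, then $\sup_t\mathrm{cond}_t\to0$ as $N\to\infty$.*
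2. *If $\lambda(S)>-H$, then*
$$\liminf_{N\to\infty}\ \liminf_{t\to\infty}\ \frac1t\sum_{s<t}\mathrm{cond}_s>0.$$

Multiplying $S$ by $c>0$ multiplies $\rho(S)>0$ by $c$ and adds $\ln c$ to $\lambda(S)$. Since $S$ has an everywhere positive density, the boundary cases have probability zero and each alternative has positive probability. Thus, *for every HMM obeying Condition 1 and every $r\ge1$, each guarantee fails with a probability that does not vanish as $N\to\infty$.*

For the fair coin ($m=r=1$, $n=2$), equation (2) gives $S_x=g_x/(\sqrt2|g_0|)$ with independent standard Gaussians $g_0,g_1,g_2$. Put $g_\pm=(g_1\pm g_2)/\sqrt2$. Then
$$\rho(S)=\frac{\max(|g_+|,|g_-|)}{|g_0|},$$
which exceeds 1 with probability $2/3$. Also $\lambda(S)>-\ln2$ exactly when $|g_+^2-g_-^2|>g_0^2$. Each coordinate of a uniform unit vector in $\mathbb R^3$ is uniform on $[-1,1]$, so this event has probability $2(1-1/\sqrt2)=2-\sqrt2$.

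### 4.3 Large Observation Spaces

Now take any sequence of HMMs obeying Condition 1, with $n\to\infty$ and with $m$, $r$ and a constant $\kappa\ge1$ fixed.

**Condition 2 (Flatness).** Every $x_t$ is uniform on $[n]$, and $1/(\kappa n)\le O_{xh}\le\kappa/n$ for all $x,h$.

For example, let $T$ be doubly stochastic and $\pi$ uniform, and divide the alphabet into $m$ equal groups. Let state $h$ emit a uniform symbol from group $h$ half of the time, and from the whole alphabet otherwise.

Let $\chi_r$ be the length of a standard Gaussian vector in $\mathbb R^r$. With $\psi$ the digamma function, define
$$\rho_r=\tfrac12\,\mathbb E\chi_r,\qquad \lambda_r=\mathbb E\ln(\chi_r/2)=\tfrac12\big(\psi(r/2)-\ln2\big).$$
Both increase with $r$, and $\rho_4=3\sqrt{2\pi}/8=1/\rho_5$.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\rho_r$ | 0.399 | 0.627 | 0.798 | 0.940 | 1.064 | 1.175 |
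| $\lambda_r$ | −1.328 | −0.635 | −0.328 | −0.135 | 0.005 | 0.115 |

**Theorem 5.** *Under Condition 2, $\rho(S)\to\rho_r$ and $\lambda(S)+\ln n\to\lambda_r$ in probability.*

The joint estimates therefore tolerate exactly four extra states, whatever $m$, $T$ and $O$ are.

For prediction, let $I=\ln n-H\ge0$ be the mutual information between an observation and its past. With probability tending to one, prediction succeeds if $\lambda_r$ stays below $I$ by a fixed margin, and fails if it stays above by a fixed margin. Four extra states are always tolerated, and five are too many for independent uniform symbols. A more predictable process tolerates about $4e^{2I}$.

These conclusions take $N\to\infty$ before $n\to\infty$. For the joint error, polynomially many samples suffice.

**Theorem 6.** *Assume Condition 2 and $\sigma_m(P_{2,1})\ge n^{-\kappa}$. There is $C=C(m,r,\kappa)$ such that, for any fixed $0<\zeta<1$ and any $N\ge n^C$, the following holds with probability tending to one as $n\to\infty$.*

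1. *If $r\le4$, then $\mathrm{joint}_t\le n^Ct/\sqrt N$ for all $1\le t\le\sqrt N/n^C$.*
2. *If $r\ge5$, then $\mathrm{joint}_t\ge(\rho_r-\zeta)^t/(n^C\sqrt N)-1$ for all $t$.*

Hsu et al. show that a power law for symbol frequencies improves their sample complexity bound, because rare symbols can be ignored. With an extra state, the rare symbols are what cause the failure.

**Theorem 7.** *Fix $1\le s\le2$, and let $p$ be the distribution on $[n]$ with $p_x\propto x^{-s}$. Suppose $p_x/\kappa\le O_{xh}\le\kappa p_x$ for all $x,h$. Then $\rho(S)\to\infty$ in probability, for every fixed $r\ge1$.*

All of these results concern the unregularized algorithm with a prescribed rank. For a fixed HMM, discarding singular values below $N^{-1/3}$ eventually recovers $m$. Our results show that some such step is needed, however large the sample.

## 5 Proofs

### 5.1 Proof of Theorem 3

Fix $\beta>\beta_0>\rho$. Define a norm on $\mathbb R^r$ by $|z|=\sum_w\beta_0^{-|w|}\|S_wz\|$, where the sum runs over all words, including the empty one. It satisfies $\sum_x|S_xz|\le\beta_0|z|$. For large $N$, the lower right blocks of $\hat X$ satisfy the same inequality with $\beta$.

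Write $\hat X_w\hat a=(A_w\pi+u_w,\ z_w)$. Put $u_t=\sum_{|w|=t}\|u_w\|_1$ and $z_t=\sum_{|w|=t}|z_w|$. Lemma 1 and the inequality $\sum_x\|A_xy\|_1\le\|y\|_1$ give a constant $M$ such that $u_0,z_0\le M\varepsilon$ and
$$\begin{aligned}
u_{t+1}&\le u_t+M\varepsilon(1+u_t)+Mz_t,\\
z_{t+1}&\le\beta z_t+M\varepsilon(1+u_t),\\
\mathrm{joint}_t&\le M(\varepsilon+u_t+z_t).
\end{aligned}\tag{5}$$

If $\rho<1$, take $\beta<1$ and $v_t=1+u_t+Mz_t/(1-\beta)$. With $M'=M+M^2/(1-\beta)$, we have $v_0\le1+M'\varepsilon$ and $v_{t+1}\le(1+M'\varepsilon)v_t$. Hence $v_t-1\le e^{M'\varepsilon(t+1)}-1$, which proves the first claim.

If $\rho>1$, take $\beta=\rho+\zeta/2$ and $v_t=u_t+2Mz_t/\zeta$. For large $N$, we have $v_{t+1}\le(\rho+\zeta)v_t+\mathcal O(\varepsilon)$. This proves the upper bound in the second claim.

For the lower bound, we must exclude cancellation. The $(i,j)$ entry of $\hat\Phi\hat X_w\hat\Psi$ is $\widehat\Pr[jwi]$. Therefore
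$$1+\mathrm{joint}_{t+2}\ \ge\ \sum_{|w|=t}\|\hat\Phi\hat X_w\hat\Psi\|\ \ge\ \sigma_k(\hat\Phi)\,\sigma_k(\hat\Psi)\,\rho(\hat X)^t. \tag{6}$$
By Lemma 2, $\sigma_k(\hat\Phi)\sigma_k(\hat\Psi)\ge c\varepsilon$. By Fact B.2, $\rho(\hat X)\to\rho(X^{\rm up})\ge\rho$. For lengths below 2, the claimed bound is trivial when $N$ is large. $\square$

### 5.2 Proof of Theorem 4

On rare sequences the learned state may move far from the true one. We therefore need an estimate that holds from every state.

**Lemma 8.** *Let $X$ be a tuple of invertible $k\times k$ matrices. Suppose its restriction to every non-zero invariant subspace has growth rate $\lambda=\lambda(X)$. Then*
$$\mathbb E\,\Big|\frac1\ell\ln\|X_{x_{1:\ell}}y\|-\lambda\Big|\to0\qquad(\ell\to\infty),$$
*uniformly over unit vectors $y$ and initial distributions of the HMM.*

*Proof.* By comparability, we may use the stationary law. Let $\mathcal G(y)$ be the event that $\ell^{-1}\ln\|X_{x_{1:\ell}}y\|\to\lambda$.

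The vectors $X_uy$ with $|u|<k$ span an invariant subspace. By Fact B.3, almost surely at least one of the finitely many events $\mathcal G(X_uy)$ occurs. Prefixing $u$ to a sequence in $\mathcal G(X_uy)$ gives a sequence in $\mathcal G(y)$. Comparability thus bounds $\Pr[\mathcal G(y)]$ below by a positive constant, uniformly over $y\ne0$.

Apply this bound to the vector $X_{x_{1:\ell}}y$. It shows that $\Pr[\mathcal G(y)\mid x_{1:\ell}]$ is also uniformly bounded below. By Lévy's zero-one law, $\Pr[\mathcal G(y)]=1$.

For uniformity, it suffices by compactness to consider unit vectors $y_\ell\to y$. Let $\Lambda_\ell\to\Lambda$ be as in Fact B.3. For fixed $q$ and $2\ell\ge q$, Jensen's inequality gives
$$\|X_{x_{1:\ell}}y_\ell\|^{1/\ell}\ge(y_\ell^\top\Lambda_\ell^q\,y_\ell)^{1/q}\to(y^\top\Lambda^qy)^{1/q}.$$
On $\mathcal G(y)$, the last expression tends to $e^\lambda$ as $q\to\infty$. The operator norm supplies the matching upper bound. Since the matrices are invertible, the normalized logarithms are bounded, and the expectations converge. $\square$

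*Proof of Theorem 4.* Let $\mu_t$ be the distribution of $h_{t+1}$ given $x_{1:t}$, and let $y_t=\hat X_{x_{1:t}}\hat a$. For large $N$, all $\hat X_x$ are invertible, so $y_t\ne0$. The learned prediction is $\hat p_t=\hat\Phi y_t/(\mathbf 1^\top\hat\Phi y_t)$. The true prediction is $p_t=O\mu_t=\Phi(\mu_t,0)$.

Suppose $\lambda(S)<-H$. By Lemma 2 and Fact B.3, Lemma 8 applies to $X^{\rm up}$ with growth rate $-H$.

The exterior square of $X^{\rm up}$ is block triangular with diagonal blocks $\wedge^2A$, $A\otimes S$ and $\wedge^2S$, some of which may be empty. Each has growth rate strictly below $-2H$. For the last two, this follows from the hypothesis. For the first, the columns of a product of the positive matrices $A_x$ become parallel exponentially fast, by Birkhoff's contraction theorem.

For unit vectors $y,y'$,
$$\sin\angle(X^{\rm up}_wy,X^{\rm up}_wy')\le\frac{\|\wedge^2X_w^{\rm up}\|}{\|X_w^{\rm up}y\|\,\|X_w^{\rm up}y'\|}.$$
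Fix $\delta>0$. By Lemma 8, there is a length $\ell$ at which the left side has expectation at most $\delta$, for all $y,y'$ and all initial distributions. For large $N$, replacing $X_w^{\rm up}y$ by $\hat X_wy$ changes the sine by at most $\delta$.

Condition on $x_{1:t-\ell}$, and take $y$ and $y'$ along $y_{t-\ell}$ and $(\mu_{t-\ell},0)$. This gives
$$\mathbb E\sin\angle\big(y_t,(\mu_t,0)\big)\le2\delta\qquad\text{for all }t\ge\ell.$$
For $t<\ell$ and large $N$, the same bound follows directly from Lemma 1. Near the lines spanned by vectors $(\mu,0)$ with $\mu$ a distribution, the prediction is a Lipschitz function of the line. Hence $\sup_t\mathrm{cond}_t\le C\delta+o(1)$, which proves the first claim.

Now suppose $\lambda(S)>-H$. Lemma 8 applies to $X^{\rm low}$ with growth rate $\lambda(S)$. Given $\delta>0$, choose $\ell$ such that
$$\mathbb E\ln\|X^{\rm low}_{x_{1:\ell}}y\|\ge(\lambda(S)-\delta)\ell$$
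for every unit $y$ and every initial distribution. For large $N$, the same holds for $\Theta^{-1}\hat X\Theta$ with $2\delta$. Iterating over blocks of length $\ell$ gives
$$\liminf_{t\to\infty}t^{-1}\,\mathbb E\ln\|y_t\|_1\ge\lambda(S)-2\delta. \tag{7}$$

Accurate predictions would force slower growth. Indeed, if $\hat p_t$ is defined, scale $y_t$ so that $\hat\Phi y_t=\hat p_t$. Since $\Phi$ is injective, $\|y_t-(\mu_t,0)\|\le C\|\hat p_t-p_t\|_1+o(1)$. Also $\|X_x^{\rm up}(\mu_t,0)\|_1=p_t(x)$, which is bounded away from zero. It follows that
$$\ln\frac{\|\hat X_xy_t\|_1}{\|y_t\|_1}\le\ln p_t(x)+C\min\{1,\|\hat p_t-p_t\|_1\}+o(1),$$
where the last term tends to zero as $N\to\infty$, uniformly over histories. When the prediction is inaccurate or undefined, this holds because the left side is bounded above.

Put $x=x_{t+1}$, take expectations, and average over time. Comparing with (7),
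$$C\liminf_{t\to\infty}\frac1t\sum_{s<t}\mathrm{cond}_s\ge\lambda(S)+H-2\delta-o(1).$$
Taking $\delta$ small proves the second claim. $\square$

### 5.3 Proof of Theorem 5

In this subsection, limits of random quantities are in probability as $n\to\infty$. The main step is to show that the leading singular vectors of the noise favor no hidden state.

**Lemma 9.** *Assume Condition 2.*

1. *For each fixed $j$, $\sqrt n\,\sigma_j(G)\to2$.*
2. *Let $U,V$ be any random $n\times r$ matrices with orthonormal columns such that $\sqrt n\,U^\top GV\to2I$. Then for every $h\in[m]$,*
$$nU^\top\operatorname{diag}(Oe_h)U\to I,\qquad nV^\top\operatorname{diag}(Oe_h)V\to I.$$

*Proof.* Put
$$\mathcal Y=\sqrt n\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad Q=n\begin{pmatrix}0&P_{2,1}\\P_{2,1}^\top&0\end{pmatrix}.$$
The variance matrix $Q$ is symmetric and stochastic. Its non-zero entries lie between $\kappa^{-2}/n$ and $\kappa^2/n$. Fact B.4(a), with $v=\mathbf 1$ and $\phi=0$, gives $\sqrt n\|G\|\le2+o(1)$. Fact B.4(b) supplies the lower bound in the first claim.

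Now let $\phi\in\mathbb R^{2n}$ be deterministic, with sum zero and $\|\phi\|_\infty\le\kappa$. All entries of $((I+Q)/2)^2$ are at least $c/n$, so its powers contract $\phi$ geometrically in the supremum norm. Summing the Neumann series gives a solution of $(I-Q)\theta=\phi$ with $\|\theta\|_\infty\le C$.

For small fixed $\delta$ of either sign, take $v=\mathbf 1+\delta\theta$. The first-order terms cancel:
$$1/v_i+(Qv)_i+\delta\phi_i=2+\mathcal O(\delta^2).$$
By Fact B.4(a), the largest eigenvalue of $\mathcal Y+\delta\operatorname{diag}(\phi)$ is at most $2+C\delta^2+o(1)$.

For a unit vector $z\in\mathbb R^r$, put $y=(Uz,Vz)/\sqrt2$. By hypothesis, $y^\top\mathcal Yy=2+o(1)$ uniformly in $z$. Hence
$$\delta\,y^\top\operatorname{diag}(\phi)y\le C\delta^2+o(1).$$
Since $\delta$ is arbitrary, $y^\top\operatorname{diag}(\phi)y\to0$ uniformly in $z$. The choices $\phi=(nOe_h-\mathbf 1,\,0)$ and $\phi=(0,\,nOe_h-\mathbf 1)$ give the second claim. $\square$

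**Lemma 10.** *Let $\Xi_1,\dots,\Xi_n$ be independent centered Gaussian $r\times r$ matrices whose covariances tend uniformly to the identity. Let $\omega$ be a distribution on $[n]$ with $\omega_x\le\kappa/n$. Then, uniformly over unit vectors $z$,*
$$\sum_x\omega_x\|\Xi_xz\|\to\mathbb E\chi_r,\qquad \sum_x\omega_x\ln\|\Xi_xz\|\to\mathbb E\ln\chi_r.$$

*Proof.* For invertible $\Xi$, both $\|\Xi z\|$ and its logarithm are continuous in $z$. They are dominated by $2\|\Xi\|+|\ln\sigma_r(\Xi)|$, which is square integrable under a Gaussian density.

By dominated convergence, we can cover the sphere by finitely many sets on each of which the supremum and infimum of either function differ by at most $\delta$ in standard Gaussian expectation. The densities of the $\Xi_x$ converge to the standard one and are bounded by a multiple of a fixed Gaussian density. So the means of these suprema and infima converge uniformly in $x$, and their variances are bounded. Since $\sum_x\omega_x^2\to0$, Chebyshev's inequality applies to each of them. Let $\delta\to0$. $\square$

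*Proof of Theorem 5.* The matrix $\Pi G\Pi$ has norm at most $\|G\|$ and differs from $G$ by rank at most $2m$. Lemma 9 therefore gives $\sqrt n\,U^\top GV=\sqrt n\,\Sigma\to2I$.

By (1), the conditional covariance of the entries of $U^\top G_xV$ is
$$\sum_{h,h'}[A_xT\operatorname{diag}(\pi)]_{hh'}\ \big(U^\top\operatorname{diag}(Oe_h)U\big)\otimes\big(V^\top\operatorname{diag}(Oe_{h'})V\big). \tag{8}$$
The coefficients are non-negative and sum to $\Pr[x_2=x]=1/n$. By Lemma 9, (8) equals $n^{-3}(I+o(1))$ uniformly in $x$. So, conditionally on $G$, Lemma 10 applies to $\Xi_x=2nS_x$. Uniformly over unit $z$ and $h\in[m]$,
$$\sum_x\|S_xz\|=\rho_r+o(1),\qquad \sum_xO_{xh}\ln\|S_xz\|=\lambda_r-\ln n+o(1). \tag{9}$$

Iterating the first estimate from each basis vector gives $\rho(S)=\rho_r+o(1)$.

Iterate the second by conditioning at each step on the past and the current hidden state. This gives $t^{-1}\mathbb E\ln\|S_{x_{1:t}}z\|=\lambda_r-\ln n+o(1)$, uniformly in $t$ and $z$. For any invertible matrix $M$, the average of $\ln\|Mz\|$ over the unit sphere differs from $\ln\|M\|$ by at most a constant depending on $r$. This proves the claim about $\lambda(S)$. $\square$

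Theorem 6 is proved in Appendix A.

### 5.4 Proof of Theorem 7

Since $\|S_w\|\ge|\det S_w|^{1/r}$ and determinants multiply,
$$\rho(S)\ge\sum_x|\det S_x|^{1/r}. \tag{10}$$
We will show that the frequent symbols control $\Sigma$, while every symbol contributes to this sum.

Put $\Delta=\operatorname{diag}(p)$. The $(i,j)$ entries of $G$ and $G_x$ have variances within constant factors of $p_ip_j$ and $p_ip_xp_j$. Fix $\eta>0$. Constants below may depend on $m,r,\kappa,s$, and on $\eta$ where indicated.

First we bound $\sigma_r(\Sigma)$ from below. Let $q=r+2m$, and consider the first $q$ rows of $G$. Project one of them orthogonally to the other $q-1$. Given those rows, the result is a centered Gaussian vector with expected squared norm at least $cp_q\sum_{j\ge q}p_j\ge c'p_1$. The smallest singular value of the $q$ rows is at least $q^{-1/2}$ times the smallest of these $q$ distances. By Fact B.5, with probability at least $1-\eta$,
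$$\sigma_r(\Sigma)\ge\sigma_q(G)\ge c_\eta\sqrt{p_1}.$$

Let $G^{(b)}$ keep only the upper left $b\times b$ block of $G$. Fact B.5 gives
$$\mathbb E\|G-G^{(b)}\|\le C\Big(\sqrt{p_{b+1}}+\sqrt{p_1\textstyle\sum_{x>b}p_x}\Big),\qquad \mathbb E\|\Delta^{-1/2}G^{(b)}\Delta^{-1/2}\|\le C\sqrt b.$$
Choose $b$ so that the first bound is at most $\eta c_\eta\sqrt{p_1}/2$ for large $n$. If $s>1$, a constant suffices. If $s=1$, take $b=\lceil n^{1-\delta}\rceil$ with small fixed $\delta>0$. In both cases,
$$b^{-1/2}\sum_x\sqrt{p_x}\to\infty. \tag{11}$$

Let $M_U=(U^\top\Delta U)^{1/2}$ and $M_V=(V^\top\Delta V)^{1/2}$. By Markov's inequality, with probability at least $1-3\eta$ we have $\|U^\top G^{(b)}V-\Sigma\|\le\sigma_r(\Sigma)/2$ and
$$\det\Sigma\le2^r|\det(U^\top G^{(b)}V)|\le(C_\eta\sqrt b)^r\det M_U\det M_V.$$

Given $G$, the matrices $\Xi_x=p_x^{-1/2}M_U^{-1}U^\top G_xVM_V^{-1}$ are independent centered Gaussians with covariances between $cI$ and $CI$. So $|\det\Xi_x|^{1/r}$ has mean bounded away from zero and bounded variance. On the event above, (10) gives
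$$\rho(S)\ge\frac{1}{C_\eta\sqrt b}\sum_x\sqrt{p_x}\,|\det\Xi_x|^{1/r}.$$
The sum has conditional mean at least $c\sum_x\sqrt{p_x}$ and bounded variance. Chebyshev's inequality and (11) finish the proof, since $\eta$ was arbitrary. $\square$

## A Polynomial Sample Size

We prove Theorem 6. Write *poly* for a quantity of norm at most $n^c$, where $c$ depends only on $m,r,\kappa$. Call a quantity *negligible* if it is $N^{-1/8}\,\mathrm{poly}$. The exponent $C$ in the theorem is chosen last, large enough to make negligible terms smaller than all the inverse polynomials below. Every estimate holds with probability tending to one.

**Coupling.** By Fact B.6, we may assume that $Z^N-(G-gP_{2,1})$ is negligible. Now condition on $G$ and the sampled pairs $(x_1,x_2)$. The array with columns
$$W_x^Ne_j=\varepsilon^{-1}\big(\hat P_{3,x,1}e_j-[\hat P_{2,1}]_{xj}\,q_{xj}\big)$$
is a sum of $N$ independent centered vectors. Its covariance is (3), with $\hat P_{2,1}$ in place of $P_{2,1}$.

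Apply Fact B.6 conditionally, and rescale each Gaussian column by a factor $1+\varepsilon\,\mathrm{poly}$. This produces $W$ with covariance (3), independent of $G$ and the pairs, such that $W^N-W$ is negligible. As before, $E_x^N-W_x^N$ depends only on the pairs and has columns in $\operatorname{range}(O)$. All these noise matrices are poly.

**The spurious block.** Put $\Sigma=\hat\Sigma_1/\varepsilon$. Up to a negligible term, $\hat P_{2,1}/\varepsilon$ is a rank-$m$ perturbation of $G$. Fact B.1 and Lemma 9 give $\sqrt n\,\Sigma\to2I$.

Also by Fact B.1, $(I-\hat U_0\hat U_0^\top)O$ and $(I-\hat V_0\hat V_0^\top)O$ are $\varepsilon\,\mathrm{poly}$. Hence $\hat U_1^\top G\hat V_1-\Sigma$ is negligible, and Lemma 9 applies to $\hat U_1,\hat V_1$.

By (1), both $\sigma_m(O)$ and $\sigma_m(T\operatorname{diag}(\pi)O^\top)$ are at least $1/\mathrm{poly}$. Thus $O^+$, $J$, $J^{-1}$, $L$, $R_0$ and $\varepsilon R_1$ are poly. The identities (4) give the orders of magnitude in Lemma 1, with polynomial constants. They also show that the lower right block $\hat S_x$ of $\hat X_x$ differs negligibly from $\hat U_1^\top W_x\hat V_1\Sigma^{-1}$.

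The conditional covariance of $\hat U_1^\top W_x\hat V_1$ is given by (8) for $\hat U_1,\hat V_1$, up to a negligible term. Lemma 10 now gives, uniformly in $z$,
$$\sum_x\|\hat S_xz\|=(\rho_r+o(1))\|z\|. \tag{12}$$
If $r\le4$, then (5) holds with the Euclidean norm, a fixed $\beta<1$ and $M=\mathrm{poly}$. Solving it as in Section 5.1 proves the first claim.

**Growth for $r\ge5$.** We may assume $2\zeta<\rho_r-1$. Start from a vector $(0,z)\ne0$. Let $u_t$ and $z_t$ be the sums over $|w|=t$ of the $L_1$ norm of the upper part, and the Euclidean norm of the lower part, of $\hat X_w(0,z)$. For some $M=\mathrm{poly}$, (12) gives
$$u_{t+1}\le(1+M\varepsilon)u_t+Mz_t,\qquad z_{t+1}\ge(\rho_r-\zeta/2)z_t-M\varepsilon u_t.$$
By induction, $u_t\le2Mz_t/\zeta$ and $z_{t+1}\ge(\rho_r-\zeta)z_t$. Thus $\rho(\hat X)\ge\rho_r-\zeta$. It remains to bound the singular values in (6).

Row $x$ of $\hat\Phi$ is $\mathbf 1^\top\hat U\hat U^\top\hat P_{3,x,1}R$. Since $\mathbf 1=nO\pi$, we have $\hat U\hat U^\top\mathbf 1=\mathbf 1+\varepsilon\,\mathrm{poly}$. By (4), $\hat P_{3,x,1}R$ is poly. Also $\mathbf 1^\top\hat P_{3,x,1}R=e_x^\top\hat UJ$. Therefore $\hat\Phi=\hat UJ+\varepsilon\,\mathrm{poly}$, and $\sigma_k(\hat\Phi)\ge1/\mathrm{poly}$.

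For $\hat\Psi$, put $v=R\hat a$. This vector depends only on the pairs and is poly. Its norm is at least $1/\mathrm{poly}$, because $\hat P_{2,1}v=\hat U\hat U^\top\hat P_1=\mathbf 1/n+\varepsilon\,\mathrm{poly}$. By (4), up to negligible terms:

- the first $m$ rows of $\Theta^{-1}\hat\Psi$ form $T\operatorname{diag}(\pi)O^\top$;
- its last $r$ rows are a function of the pairs, plus the matrix with columns $\hat U_1^\top W_xv$.

By (3), that last matrix is conditionally Gaussian with covariance at least $I/\mathrm{poly}$.

Restrict to the row space of $T\operatorname{diag}(\pi)O^\top$ together with a fixed $r$-dimensional subspace of its kernel. The resulting $k\times k$ matrix is poly and, up to a negligible term, block triangular. Its first diagonal block has a poly inverse. So does its second, since the component of each row normal to the other rows is conditionally Gaussian with variance at least $1/\mathrm{poly}$. Hence $\sigma_k(\hat\Psi)\ge\varepsilon/\mathrm{poly}$, and (6) proves the second claim. $\square$

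## B Matrix Perturbation and Random Matrices

**Fact B.1** (Wedin and Weyl; see Stewart and Sun, 1990). If $P$ has rank $m$ and $\|E\|<\sigma_m(P)/2$, the projections onto the leading $m$-dimensional left singular spaces of $P$ and $P+E$ differ by at most $2\|E\|/\sigma_m(P)$. The same holds on the right. For any matrices, $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$.

**Fact B.2** (Feng and Shmerkin, 2014; Morris, 2016). The function $\rho$ is continuous on tuples of invertible matrices.

**Fact B.3** (Oseledets; see Ruelle, 1979). Let $X$ be a tuple of invertible matrices and $(x_t)$ a stationary ergodic sequence. Almost surely,
$$\Lambda_\ell=(X_{x_{1:\ell}}^\top X_{x_{1:\ell}})^{1/(2\ell)}$$
converges to a matrix $\Lambda$ with largest eigenvalue $e^{\lambda(X)}$. For every $y\ne0$, $\|X_{x_{1:\ell}}y\|^{1/\ell}$ tends to the largest eigenvalue of $\Lambda$ whose eigenspace is not orthogonal to $y$. If $X$ is block triangular, $\lambda(X)$ is the largest growth rate of its diagonal blocks (Furstenberg and Kifer, 1983).

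**Fact B.4.** Let $Y$ be an $n\times n$ matrix of independent centered Gaussians with variances $\mathcal O(1/n)$. Let $\mathcal Y=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$, and let $Q$ be its matrix of variances.

(a) (Bandeira, Boedihardjo and van Handel, 2023, with the formula of Lehner, 1999.) For deterministic $\phi\in\mathbb R^{2n}$ and $v\in(0,\infty)^{2n}$, with probability tending to one, the largest eigenvalue of $\mathcal Y+\operatorname{diag}(\phi)$ is at most
$$\max_i\{1/v_i+(Qv)_i+\phi_i\}+o(1).$$

(b) (See Ajanki, Erdős and Krüger, 2014.) If $Q$ is stochastic, the empirical eigenvalue distribution of $\mathcal Y$ converges in probability to the semicircle law on $[-2,2]$.

**Fact B.5.** Suppose $Y$ has independent centered Gaussian entries with variances at most $a_ib_j$, where $a,b\ge0$. Chevet's inequality (see Vershynin, 2018) and Jensen's inequality give
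$$\mathbb E\|Y\|\le\sqrt{\|a\|_\infty\|b\|_1}+\sqrt{\|a\|_1\|b\|_\infty}.$$
Also, a non-zero centered Gaussian vector $y$ satisfies $\Pr[\|y\|^2\le\delta^2\,\mathbb E\|y\|^2]\le\sqrt e\,\delta$. This follows from Markov's inequality and $\mathbb Ee^{-\tau\|y\|^2}\le(2\tau\,\mathbb E\|y\|^2)^{-1/2}$.

**Fact B.6** (Yurinskii's coupling; see Pollard, 2002, Chapter 10). Consider a sum of $N$ independent centered vectors in $\mathbb R^d$, each of norm at most $2N^{-1/2}$. It can be coupled with a centered Gaussian vector of the same covariance so that the two differ by at most $3N^{-1/8}$, except with a probability that tends to zero as $dN^{-1/8}\to0$.
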